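# Optimal Loss of Latent Autoencoders with Stable Linear Dynamics for Chaotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent autoencoder ensemble Kalman filter replaces a nonlinear system by a stable linear one in $n$ learned coordinates. Its error analysis assumes that the replacement can be exact, which is impossible when the entropy is positive. We determine how small the population training loss can be without this assumption, for ergodic systems on compact sets, arbitrary encoders and Lipschitz decoders. For invertible dynamics the optimal loss is asymptotically $n^{-2}\int_0^\infty\delta\,h(\delta)^2\,d\delta$ up to universal constants, where $h(\delta)$ is the entropy rate at resolution $\delta$. It therefore has order $n^{-2}$ if the Kolmogorov–Sinai entropy is positive, and it is $o(n^{-2})$ otherwise. For noninvertible dynamics the order is $n^{-1}$. If stability is only penalized, the noninvertible order becomes $n^{-2}\log^2n$ and the invertible orders are unchanged. None of these rates requires smoothness, hyperbolicity or mixing.

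**Keywords.** Data assimilation; Koopman autoencoder; latent dimension; entropy.

**MSC codes.** 37A35, 37M10, 68T07, 94A34.

## 1. Introduction

Sequential data assimilation alternates between forecasting a state and correcting the forecast with observations. The Kalman correction is exact for linear Gaussian models, and its ensemble version is used well outside that setting [1]. One way to narrow the gap is to learn coordinates in which the dynamics are nearly linear, as Koopman autoencoders do [2, 3].

Tong, Wang and Yan [4] built the *latent autoencoder ensemble Kalman filter* (LAE-EnKF) on this idea. They train an encoder, a nonlinear decoder and a matrix $A$ with a loss that measures reconstruction, prediction and latent consistency and that penalizes $\|A\|>1$. Their generalization bound assumes that the system is bi-Lipschitz conjugate to a linear map of norm at most one. Such a system has zero entropy. Their method nevertheless performs well on the chaotic Lorenz–96 model, where they use 64 to 100 latent variables for 40 physical ones. This raises the question studied here: *how small can the loss be for a chaotic system with $n$ latent variables, and which property of the system decides it?*

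Obstructions to exact linearization are studied in [5, 6], but they give no approximation rate. The closest quantitative work is by Hauser and Hölz [7], who bound from below the dimension of a space of observables that can be predicted linearly over a given horizon. Their bound involves the measure-theoretic entropy for indicator dictionaries and a spectral invariant for general dictionaries. It does not cover nonlinear decoders. Abuduweili et al. [8] derive scaling laws for models with a linear readout, taking the approximation rate in $n$ as a hypothesis. Sakata, Miyauchi and Kawahara [9] study nonlinear decoders on chaotic systems experimentally and prove convergence of spectral residuals without a rate. DeSantis and Lin [10] show that a fixed finite compression of the Koopman operator does not in general determine the entropy.

Information theory offers related results. Entropy limits the bit rate needed to estimate a dynamical system remotely [11], and information dimension and mean dimension limit analog compression with regular decoders [12, 13]. In those problems the code does not have to evolve by a linear law. To our knowledge, the optimal loss of a stable Koopman autoencoder with a nonlinear decoder has not been determined, even in order of magnitude, for any chaotic system.

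We show that for every invertible ergodic system this loss is governed by
$$
\frac1{n^2}\int_0^\infty\delta\,h(\delta)^2\,d\delta ,
$$
where $h(\delta)$ is the information per time step needed to describe an orbit within distance $\delta$. The constants in the two asymptotic bounds depend neither on the system nor on its dimension. Noninvertible maps obey a slower law, which we also determine.

The lower bound comes from a Haar system adapted to $A$. The argument combines chaining [14] with square summability of interpolation errors across scales, as in Dorronsoro's theorem [15]. The upper bound stores blocks of an orbit in slowly varying codewords and superposes all resolutions in the same coordinates. It borrows the sum over scales from Assouad's embedding [16]. The use of slowly varying signals is similar in spirit to the band-limited embeddings of Gutman and Tsukamoto [17].

Section 2 defines the optimal loss and the entropy integral, and Section 3 constructs the model that attains the rate. The theorems are stated in Section 4 and applied in Section 5. Section 6 lists what remains open. The proofs are in the appendices.

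## 2. Latent Linear Models

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|Y\|_\mu=(\mathbb E|Y|^2)^{1/2}$. Logarithms are natural, $H$ is Shannon entropy, and $H_2$ is the binary entropy function. The letters $c,C$ denote positive universal constants that may change from line to line. Constants in $O(\cdot)$ may depend on the system and on other fixed parameters.

### 2.1. Problem formulation

Let $F$ be a Borel map of a compact set $\mathcal X\subset\mathbb R^D$ that preserves a probability measure $\mu$. Draw $x_0\sim\mu$ and put $x_k=F^k(x_0)$.

A *model of dimension $n$* consists of a Borel encoder $\mathscr E\in L^2(\mu;\mathbb R^n)$, a 1-Lipschitz decoder $\mathscr D:\mathbb R^n\to\mathbb R^D$, and a matrix $A\in\mathbb R^{n\times n}$. With $z_k=\mathscr E(x_k)$, its errors are
$$
e_{\rm rec}=\|\mathscr D(z_0)-x_0\|_\mu,\qquad
e_{\rm pred}=\|\mathscr D(Az_0)-x_1\|_\mu,\qquad
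e_{\rm lat}=\|Az_0-z_1\|_\mu .
$$
For fixed positive weights, the population loss of the first training stage in [4] is
$$
\mathcal L=\lambda_{\rm rec}e_{\rm rec}^2+\lambda_{\rm pred}e_{\rm pred}^2+\lambda_{\rm lat}e_{\rm lat}^2+\lambda_{\rm reg}(\|A\|-1)_+^2 .
$$
The analysis in [4] imposes $\|A\|\le1$, while the training only penalizes violations. We study both optimal values over models of dimension $n$:
$$
\mathcal L_n=\inf_{\|A\|\le1}\mathcal L,\qquad \mathcal L_n^{\rm pen}=\inf\mathcal L\le\mathcal L_n .
$$

Some normalization of the decoder is necessary. Without one, take $\mathscr E(x)=\eta(x,F(x))$, $A(u,v)=(v,0)$ and $\mathscr D(u,v)=u/\eta$. This has loss $O(\eta^2)$ in dimension $2D$ for every system. The Lipschitz constant 1 is no restriction: rescaling the latent space turns a Lipschitz bound $L$ into the bound 1 and replaces $\lambda_{\rm lat}$ by $\lambda_{\rm lat}/L^2$.

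We also use the mean $\bar x=\mathbb Ex_0$ and the variances
$$
V=\|x_0-\bar x\|_\mu^2,\qquad \sigma^2=\|x_0-\mathbb E[x_0\mid x_1]\|_\mu^2 .
$$
We call $F$ *invertible* if $\sigma=0$. Equivalently, $F$ restricts to a Borel bijection of a set of full measure.

### 2.2. Entropy rate at finite resolution

Let $u$ be a square-integrable Borel map from $\mathcal X$ to a Euclidean space. A *$(T,\delta)$-code* for $u$ is a countably valued Borel map $\widehat u=(\widehat u_0,\dots,\widehat u_{T-1})$ on $\mathcal X$ such that
$$
|u(F^kx)-\widehat u_k(x)|\le\delta\qquad\text{for all }x\in\mathcal X,\ 0\le k<T .
$$
The infimum of $H(\widehat u)$ over these codes is finite by Lemma A.1. It is subadditive in $T$, since codes can be concatenated. Hence
$$
h_u(\delta)=\lim_{T\to\infty}\frac1T\inf_{\widehat u}H(\widehat u)
$$
exists and is nonincreasing in $\delta$. This is a standard form of the $\varepsilon$-entropy rate; see [18, 19].

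We write $h(\delta)$ when $u(x)=x$, and define
$$
\mathcal I=\int_0^\infty\delta\,h(\delta)^2\,d\delta .
$$
Let $d_{\mathcal X}$ be the diameter of $\mathcal X$, and let $N(\delta)\le(1+2d_{\mathcal X}/\delta)^D$ be the least size of a $\delta$-net. Then $h(\delta)\le\log N(\delta)$, and $h(\delta)=0$ for $\delta\ge d_{\mathcal X}$. As $\delta\downarrow0$, $h(\delta)$ increases to the Kolmogorov–Sinai entropy $h_{\rm KS}$ (Lemma B.1). Consequently
$$
\mathcal I\le d_{\mathcal X}^2\min\{\tfrac12h_{\rm KS}^2,\ CD^2\},\qquad
\mathcal I>0\iff h_{\rm KS}>0 .\tag{2.1}
$$

## 3. Multiscale Latent Autoencoder

This section describes the models behind the upper bounds. The existence of each object in Sections 3.2 and 3.3 is verified in Appendix B.

### 3.1. From delay coordinates to block codes

Delay coordinates provide a benchmark. Let $\ell=\lfloor n/D\rfloor\ge2$ and $\rho\ge1$, and choose weights $w_0,\dots,w_\ell$ with $w_0=1$ and $w_\ell=0$. Put
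$$
\mathscr E(x)=\big(w_k(F^kx-\bar x)\big)_{0\le k<\ell},\qquad
Az=\rho\,(z^{(1)},\dots,z^{(\ell-1)},0),\qquad
\mathscr D(z)=\bar x+z^{(0)} .
$$
Here and below, unused coordinates are set to zero. Then $\|A\|=\rho$ and
$$
e_{\rm rec}=0,\qquad e_{\rm pred}^2=V(1-\rho w_1)^2,\qquad e_{\rm lat}^2=V\sum_{k<\ell}(w_k-\rho w_{k+1})^2 .\tag{3.1}
$$
For $\rho=1$, linear weights give $e_{\rm lat}^2=V/\ell$, which has order $1/n$.

The following heuristic explains why a nonlinear decoder can do better. A block of $T$ states has about $e^{Th(\delta)}$ likely descriptions at resolution $\delta$. A ball of radius $2\delta$ in $\mathbb R^n$ contains $2^n$ points at mutual distance at least $\delta$. One such point can therefore store a block of length $T\approx n/h(\delta)$. Fading it in and out during the block costs about $(\delta/T)^2=\delta^2h(\delta)^2/n^2$ per step. Summing over a geometric sequence of resolutions gives $\mathcal I/n^2$.

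To realize this sum, all resolutions must share the same coordinates without masking one another as they fade.

### 3.2. Words, codewords and their superposition

Assume that $\mu$ is ergodic and nonatomic, that $d_{\mathcal X}\le1$, and that $F$ is a bijection after removal of a null set. Fix a tolerance $\gamma\in(0,1)$, let $n$ be large, and put $p=\lfloor n/5\rfloor$.

**Step 1: levels and block lengths.** Let $\delta_j=3^{-8j}$. Choose $J\ge1$, independently of $n$, so that
$$
\sum_{j>J}\delta_j^2D^2\log^2(3/\delta_j^2)\le\gamma^2 .
$$
Level $j$ has resolution $\varepsilon_j$ and rate $\bar h_j$, given by
$$
(\varepsilon_j,\bar h_j)=
\begin{cases}(\delta_j,\ h(\delta_j)+\gamma),&0\le j\le J,\\ (\delta_j^2,\ D\log(3/\delta_j^2)),&j>J.\end{cases}
$$
We regularize the rates by setting
$$
R_j=\sup_{i\ge1}3^{-9(i-j)_+}\,\bar h_i .
$$
The model uses the levels $1\le j\le J_n$, where $J_n$ is the largest $j$ with $\delta_j\ge n^{-3/5}$. The block length $T_j$ is the largest integer of the form $2\cdot3^k$ with $T_jR_j\le p\log2$. Put $P=T_1$.

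**Step 2: words and codewords.** For each level, choose a finitely valued $(T_j,\varepsilon_j)$-code $\omega_j$ for the state. Its values are called *words*, and at most $2^p$ of them are declared *typical*. For $j\le J$, the code comes from Lemma B.3, and the probability of an atypical word tends to zero as $n\to\infty$. For $j>J$, round each state to a minimal $\varepsilon_j$-net and declare all words typical.

Fix a 1-separated subset of the ball of radius 2 in $\mathbb R^p$ that contains $0$ and has at least $2^p$ points. Let $g_j$ map the typical words injectively into this set, and map the other words to $0$.

For $j\le J$, a second map $g_j'$ handles the atypical words. It takes values in a 1-separated subset of a ball of radius $\Lambda$ in $\mathbb R^{\lfloor p/J\rfloor}$. It sends typical words to $0$ and atypical words to distinct nonzero points. The radius $\Lambda$ does not depend on $n$.

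**Step 3: superposition.** For a time $t\in\mathbb Z_P$, let $t_j\in\{0,\dots,T_j-1\}$ be its remainder modulo $T_j$. The current word and its amplitude are
$$
\Omega_j(x,t)=\omega_j(F^{-t_j}x),\qquad
\alpha_j(t)=\delta_j\operatorname{dist}(t/T_j,\mathbb Z)^{2/3}.
$$
With signs $s_j=\pm1$ chosen in Lemma B.6, define
$$
m(x,t)=\Big(\sum_{j=1}^{J_n}s_j\alpha_j(t)\,g_j(\Omega_j(x,t)),\ \ \big(\alpha_j(t)\,g_j'(\Omega_j(x,t))\big)_{j=1}^J\Big).\tag{3.2}
$$
The exponent $2/3$ serves two purposes. It exceeds $1/2$, so fading has finite energy. It is less than $1$, which keeps the amplitudes geometrically ordered at all times.

### 3.3. The resulting model

The decoder must know $t$, so we add a clock
$$
\chi(t)=q^{-1/2}\big(e^{2\pi i\nu_lt/P}\big)_{l=1}^q\in\mathbb C^q\cong\mathbb R^{2q},\qquad q=\lfloor8\log P\rfloor+1 .
$$
The integer frequencies $\nu_l$ are chosen so that $|\chi(t)-\chi(t')|\ge1$ for $t\ne t'$. A shifted copy of $m$ covers the times at which an amplitude is small. Set
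$$
\widetilde{\mathscr E}(x,t)=K\big(\chi(t),\ m(x,t),\ m(x,t+P/2)\big),\qquad K=24\cdot3^8 .\tag{3.3}
$$
This uses at most $2q+4p\le n$ coordinates.

**Algorithm 3.1 (multiscale latent autoencoder).**

1. Form $\widetilde{\mathscr E}$ by (3.2) and (3.3).
2. Let $A$ act on the clock by the rotation taking $\chi(t)$ to $\chi(t+1)$, and as the identity on all other coordinates.
3. Construct a 1-Lipschitz map $\mathscr D$ that sends $\widetilde{\mathscr E}(x,t)$ close to $x$ and $A\widetilde{\mathscr E}(x,t)$ close to $F(x)$, as in (B.3).
4. Choose a Borel phase $\phi:\mathcal X\to\mathbb Z_P$ with $\mu\{\phi\circ F\ne\phi+1\}\le n^{-3}$.
5. Put $\mathscr E(x)=\widetilde{\mathscr E}(x,\phi(x)+t_*)$, where $t_*\in\mathbb Z_P$ minimizes $e_{\rm lat}$.

## 4. Theoretical Analysis

The following hypothesis is in force throughout.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^D$ is compact, $F:\mathcal X\to\mathcal X$ is Borel, and $\mu$ is an ergodic invariant probability measure.

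The first theorem limits the information that a nearly linear stable process can produce. It holds in every dimension.

**Theorem 4.1.** *For every $n\ge1$, every $z\in L^2(\mu;\mathbb R^n)$ and every $A$ with $\|A\|\le1$,*
$$
\int_0^\infty\delta\,h_z(\delta)^2\,d\delta\le Cn^2\,\|z\circ F-Az\|_\mu^2 .
$$

Appendix A contains the proof. In particular, every stable model with exact reconstruction has $e_{\rm lat}^2\ge c\,\mathcal I/n^2$. Our main result says that this is the true asymptotic size of the optimal loss.

**Theorem 4.2.** *If $F$ is invertible, then*
$$
c\,\lambda_{\rm lat}\,\mathcal I\ \le\ \liminf_{n\to\infty}n^2\mathcal L_n\ \le\ \limsup_{n\to\infty}n^2\mathcal L_n\ \le\ C\,\lambda_{\rm lat}\,\mathcal I\tag{4.1}
$$
*with universal constants $c,C>0$. Moreover, $\liminf_{n\to\infty}n^2\mathcal L_n^{\rm pen}>0$ whenever $h_{\rm KS}>0$.*

The proof is in Appendix B. When $\mathcal I>0$, the upper bound is attained with $A$ orthogonal, with $e_{\rm rec},e_{\rm pred}=O(n^{-6/5})$, and with latent variables bounded independently of $n$. The leading cost is thus the latent model error $z_1-Az_0$, which the LAE-EnKF forecast step treats as zero.

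Algorithm 3.1 reads past states from the present one. When this is impossible, the rate changes.

**Theorem 4.3.** *If $F$ is not invertible, then*
$$
\lambda_{\rm lat}\sigma^2\le\liminf_{n\to\infty}n\mathcal L_n\le\limsup_{n\to\infty}n\mathcal L_n\le\lambda_{\rm lat}DV
$$
*and*
$$
\frac{\lambda_{\rm reg}}4\le\liminf_{n\to\infty}\frac{n^2\mathcal L_n^{\rm pen}}{\log^2n}\le\limsup_{n\to\infty}\frac{n^2\mathcal L_n^{\rm pen}}{\log^2n}\le\frac{\lambda_{\rm reg}D^2}4 .
$$

Appendix C gives the proof. Together with (2.1), the two theorems cover every system satisfying Assumption 1.

| Dynamics | Constrained loss $\mathcal L_n$ | Penalized loss $\mathcal L_n^{\rm pen}$ |
|---|---|---|
| Invertible, $h_{\rm KS}=0$ | $o(n^{-2})$ | $o(n^{-2})$ |
| Invertible, $h_{\rm KS}>0$ | $\Theta(n^{-2})$ | $\Theta(n^{-2})$ |
| Not invertible | $\Theta(n^{-1})$ | $\Theta(n^{-2}\log^2n)$ |

The lower bounds apply to every architecture with the prescribed Lipschitz bound, whatever the sample size. The upper bounds remain valid for smooth encoders and decoders. Indeed, the loss is continuous under $L^2$ approximation of $\mathscr E$ and uniform approximation of $\mathscr D$, and mollification preserves the Lipschitz bound. We obtain no bound on network size.

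Finally, [4] trains an observation encoder in a second stage by regressing $\mathscr E(x_0)$ on the data, when the latent observation operator is the identity. An elementary argument, given in Appendix D, shows that the two stages compete.

**Proposition 4.4.** *Suppose that $\mu$ is mixing. Let $y=\mathcal H(x_0)+\eta$, where $\mathcal H$ is Borel and $\eta$ is an independent nondegenerate Gaussian vector. For any sequence of models with $\mathcal L\to0$ and any measurable observation encoders,*
$$
\liminf\ \mathbb E|\mathscr E_{\rm obs}(y)-\mathscr E(x_0)|^2\ge V .
$$

The bound holds however small the fixed observation noise is. It concerns the second-stage loss and does not imply that the decoded estimate of $x_0$ is poor.

## 5. Examples

### 5.1. Logistic map

Let $F(x)=4x(1-x)$ on $[0,1]$, with the arcsine law. Symmetry gives $\mathbb E[x_0\mid x_1]=1/2$, so $\sigma^2=V=1/8$. The bounds in Theorem 4.3 coincide:
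$$
\mathcal L_n\sim\frac{\lambda_{\rm lat}}{8n},\qquad \mathcal L_n^{\rm pen}\sim\frac{\lambda_{\rm reg}\log^2n}{4n^2}.
$$
The second formula holds for every noninvertible ergodic interval map.

### 5.2. Doubling map and baker's map

The doubling map with Lebesgue measure has $\sigma^2=1/16$ and $V=1/12$, so $\mathcal L_n=\Theta(n^{-1})$. The baker's map on the square is invertible, has the doubling map as its first coordinate, and has the same entropy $\log2$. For it, $\mathcal L_n=\Theta(n^{-2})$. The larger system is easier to linearize because its second coordinate records the past.

### 5.3. Lorenz–96 model

The time-$\Delta t$ map of the Lorenz–96 flow is a homeomorphism of its compact global attractor. Theorem 4.2 therefore applies to each of its ergodic measures. If the measure has positive entropy, both optimal losses have order $n^{-2}$. Positivity is supported numerically at the standard parameters, and we do not prove it.

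In that case $\mathcal L_n^{\rm pen}>0$ for every $n$, since it is nonincreasing in $n$. A generalization bound for this system, with a fixed Lipschitz bound on the decoder, must therefore contain an approximation term of order at least $n^{-2}$.

## 6. Conclusion

For invertible ergodic dynamics, the optimal loss of a stable latent autoencoder is determined up to universal factors by one entropy integral. Its decay rate detects whether the entropy is positive. Noninvertibility is a separate and more expensive obstruction.

Several questions remain open. The constants in (4.1) are far apart, and we do not know whether $n^2\mathcal L_n$ converges. The upper bound is asymptotic and uses exponentially large codebooks, so it makes no numerical prediction at the dimensions used in [4]. It would be useful to know whether networks of polynomial size can attain the rate $n^{-2}$.

## Appendix A. Proof of Theorem 4.1

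We need a quantizer whose entropy is small when its input is usually small.

**Lemma A.1.** *Let $Y$ be a square-integrable random vector in an $n$-dimensional Euclidean space. Let $\eta>0$ and $u=\|Y\|_\mu/\eta$. There is a countably valued Borel function $\widehat Y$ of $Y$, with values in the same space, such that*
$$
|Y-\widehat Y|\le\eta,\qquad H(\widehat Y)\le Cn\min\{u^{1/2},u^{3/2}\}.
$$

*Proof.* Rescale so that $\eta=1$. Put $Z=0$ if $|Y|\le1$, and $Z=k\ge1$ if $2^{k-1}<|Y|\le2^k$. On $\{Z=0\}$ let $\widehat Y=0$. On $\{Z=k\}$ round $Y$ to a 1-net of the ball of radius $2^k$ with at most $(1+2^{k+1})^n\le e^{2kn}$ points.

Let $\pi_k=\mathbb P(Z=k)$. We have $\pi_0\log(1/\pi_0)\le\sum_{k\ge1}\pi_k$ and $\pi_k\log(1/\pi_k)\le4\pi_k^{3/4}$. Hence
$$
H(\widehat Y)\le H(Z)+2n\sum_{k\ge1}k\pi_k\le7n\sum_{k\ge1}k\pi_k^{3/4}\le7n\sum_{k\ge1}k\pi_k^{1/4}.
$$
Insert Chebyshev's bound $\pi_k\le4^{1-k}u^2$ in each of the last two sums. ∎

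*Proof of Theorem 4.1.* Write $z_k=z(x_k)$, $r_k=z_{k+1}-Az_k$ and $\epsilon=\|r_0\|_\mu$.

**Step 1: a Haar system adapted to $A$.** Let $T=2^L$. For $f=(f_0,\dots,f_{T-1})\in(\mathbb R^n)^T$, set
$$
(Sf)_k=\sum_{l<k}A^{k-1-l}f_l,\qquad0\le k\le T .
$$
Then $z_k=A^kz_0+(Sr)_k$. If $f$ is supported in an interval $I$, the bound $\|A\|\le1$ and Cauchy–Schwarz give
$$
|(Sf)_k|\le|I|^{1/2}|f|\qquad\text{for all }k.\tag{A.1}
$$

For a dyadic interval $I=[a,b)\subset[0,T)$, let $\mathcal V_I$ consist of the sequences supported in $I$ that have the form $f_l=(A^\top)^{b-1-l}v$ there, with $v\in\mathbb R^n$. This space has dimension $n$. If $I',I''$ are the two halves of $I$, then $\mathcal V_I\subset\mathcal V_{I'}\oplus\mathcal V_{I''}$. Let $\mathcal W_I$ be the orthogonal complement in this inclusion. It also has dimension $n$.

When $|I|=1$, $\mathcal V_I$ contains every sequence supported in $I$. We therefore have the orthogonal decomposition
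$$
(\mathbb R^n)^T=\mathcal V_{[0,T)}\oplus\bigoplus_{|I|\ge2}\mathcal W_I .
$$
For $f\in\mathcal W_I$ and $v\in\mathbb R^n$,
$$
\langle(Sf)_b,v\rangle=\sum_{l\in I}\langle f_l,(A^\top)^{b-1-l}v\rangle=0 .
$$
Thus $(Sf)_b=0$, and it follows that
$$
(Sf)_k=0\qquad\text{for }f\in\mathcal W_I,\ k\notin I.\tag{A.2}
$$

Decompose $r=r_*+\sum_Ir_I$ accordingly. The vector $r_I$ is obtained from $(r_l)_{l\in I}$ by a linear map that depends only on $|I|$. By stationarity, we may write $\|r_I\|_\mu^2=2^ia_i^2$ for $|I|=2^i$, where $a_i\ge0$ does not depend on $I$ or $T$. Orthogonality gives $\|r_*\|_\mu^2+T\sum_{i=1}^La_i^2=T\epsilon^2$. Hence
$$
\sum_{i\ge1}a_i^2\le\epsilon^2 .\tag{A.3}
$$

**Step 2: coding.** Fix $\delta>0$ and $m\in\mathbb Z$. Put $\eta_i=c_0\delta\,2^{-|i-m|/6}$, with $c_0$ chosen so that $\sum_{i\in\mathbb Z}\eta_i=\delta/3$.

Use Lemma A.1 to quantize $|I|^{1/2}r_I$ within $\mathcal W_I$ to accuracy $\eta_i$, where $|I|=2^i$. Quantize $z_0$ and $T^{1/2}r_*$ to accuracy $\delta/3$. Since $\|T^{1/2}r_*\|_\mu\le T\epsilon$, these last two variables cost $O(T^{1/2})$ in entropy.

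Substitute the quantized values into $A^kz_0+(Sr)_k$. Each $k<T$ lies in exactly one dyadic interval of each length. By (A.1) and (A.2), the result is a $(T,\delta)$-code for $z$. Sum the entropies, divide by $T$, and let $L\to\infty$. This yields
$$
h_z(\delta)\le Cn\sum_{i\ge1}2^{-i}\min\{u_i^{1/2},u_i^{3/2}\},\qquad u_i=2^ia_i/\eta_i .
$$
Put $v_i=2^ma_i/\delta$ and $d=|i-m|$. Then
$$
2^{-i}u_i^{3/2}\le C2^{-m-d/4}v_i^{3/2}\quad(i\le m),\qquad
2^{-i}u_i^{1/2}\le C2^{-m-5d/12}v_i^{1/2}\quad(i>m).
$$
Both powers of $v_i$ are at most $1+v_i^2$. Hence there is a universal $C_1$ such that, for all $\delta>0$ and $m\in\mathbb Z$,
$$
h_z(\delta)\le C_1n\Big(2^{-m}+\frac{2^mb_m^2}{\delta^2}\Big),\qquad b_m^2=\sum_{i\ge1}2^{-|i-m|/4}a_i^2 .\tag{A.4}
$$
By (A.3), $\sum_{m\in\mathbb Z}b_m^2\le C\epsilon^2$.

**Step 3: integration.** The sets
$$
B_m=\{\delta>0:\ 2C_1n2^{-m}<h_z(\delta)\le4C_1n2^{-m}\},\qquad m\in\mathbb Z,
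$$
partition $\{h_z>0\}$. For $\delta\in B_m$, inequality (A.4) forces $\delta<2^mb_m$. Therefore
$$
\int_{B_m}\delta\,h_z(\delta)^2\,d\delta\le16C_1^2n^24^{-m}\cdot\tfrac124^mb_m^2=8C_1^2n^2b_m^2 .
$$
Summation over $m$ proves the theorem. ∎

## Appendix B. Proof of Theorem 4.2

Besides the ergodic theorem and standard entropy and concentration inequalities, we use two classical results.

- **Kirszbraun's theorem [20].** A 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^D$ has a 1-Lipschitz extension to $\mathbb R^n$.
- **Rokhlin's lemma [21].** Let $F$ be an invertible ergodic measure-preserving map of a nonatomic standard probability space. For all $P\ge1$ and $\theta>0$, there is a measurable set $B$ such that $B,FB,\dots,F^{P-1}B$ are disjoint and cover measure at least $1-\theta$.

The first three lemmas are standard coding facts, proved here for our definition of $h$.

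**Lemma B.1.** *As $\delta\downarrow0$, $h(\delta)\uparrow h_{\rm KS}$.*

*Proof.* Coding by a finite partition with cells of diameter at most $\delta$ gives $h(\delta)\le h_{\rm KS}$.

Conversely, fix a finite Borel partition $\mathcal P$ and $\theta\in(0,1/2)$. Choose compact subsets of its cells with total measure at least $1-\theta$. For small $\delta$, they are more than $2\delta$ apart. Each entry of a $(T,\delta)$-code then determines the cell of the corresponding state with error probability at most $\theta$. Fano's inequality bounds the entropy rate of $\mathcal P$ by $h(\delta)+H_2(\theta)+\theta\log|\mathcal P|$. Let $\delta\to0$, then $\theta\to0$, and take the supremum over $\mathcal P$. ∎

**Lemma B.2.** *Let $\widetilde x=(\widetilde x_k)_{k<T}$ be a countably valued Borel function of $x_0$ with $\mathbb P(|x_k-\widetilde x_k|>\delta)\le\theta\le1/2$ for each $k$. Then the state has a $(T,\delta)$-code of entropy at most*
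$$
H(\widetilde x)+T\big(H_2(\theta)+\theta\log N(\delta)\big).
$$

*Proof.* For each $k$, record whether $|x_k-\widetilde x_k|>\delta$. If so, also record a nearest point of a fixed minimal $\delta$-net and use it in place of $\widetilde x_k$. Each record has entropy at most $H_2(\theta)+\theta\log N(\delta)$. ∎

**Lemma B.3.** *Let $R>h(\delta)$. There is $M<\infty$ such that, for all large $T$, the state has a $(T,\delta)$-code with at most $e^{MT}$ values. Among them is a set of at most $e^{RT}$ values whose probability tends to one as $T\to\infty$.*

*Proof.* Choose $R'\in(h(\delta),R)$ and a $(T_0,\delta)$-code $W$ with $H(W)<T_0R'$. Put $\iota(x)=-\log\mu\{W=W(x)\}$, so that $\mathbb E\iota=H(W)$. By the ergodic theorem, the event $\sum_{k<T}\iota(x_k)\le TT_0R'$ has probability tending to one. On this event, some $s\in\{0,\dots,T_0-1\}$ satisfies
$$
\sum_{k<T,\ k\equiv s\ ({\rm mod}\ T_0)}\iota(x_k)\le TR' .
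$$
Take the least such $s$. Round the first $s$ states to a minimal $\delta$-net, and code the rest by $W(x_s),W(x_{s+T_0}),\dots$, truncated at time $T$.

For fixed $s$, the product of the marginal probabilities of these values of $W$ is at least $e^{-TR'}$. The products sum to one over all strings, so at most $e^{TR'}$ strings occur. In total we use at most $T_0N(\delta)^{T_0}e^{TR'}\le e^{RT}$ values for large $T$. Outside the event, round every state to the net. This adds at most $N(\delta)^T$ values. ∎

The next three lemmas concern the construction of Section 3, with $\gamma$ fixed and $n$ large.

**Lemma B.4.** *The objects in (3.2) and (3.3) exist. Moreover, $R_j=O(j)$, each ratio $T_j/T_{j+1}$ belongs to $\{1,3,3^2,\dots,3^9\}$, and*
$$
\frac1{T_j}\le\frac{CR_j}n,\qquad
\sum_{j\ge1}\delta_j^2R_j^2\le C(\mathcal I+\gamma^2),\qquad
\alpha_{j+1}(t)\le\frac{\alpha_j(t)}9 .\tag{B.1}
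$$

*Proof.* The definition of $R_j$ gives $\bar h_j\le R_j\le R_{j+1}\le3^9R_j$ and $\gamma\le R_j=O(j)$. For large $n$ we have $J<J_n=O(\log n)$, so the $T_j$ exist. They satisfy
$$
\tfrac13p\log2<T_jR_j\le p\log2 .
$$
This gives the first bound in (B.1). It also shows that $T_j/T_{j+1}$, a nonnegative power of 3, is less than $3^{10}$.

Since $h$ is nonincreasing, $\int_{\delta_j/2}^{\delta_j}\delta h(\delta)^2d\delta\ge\frac38\delta_j^2h(\delta_j)^2$. With the choice of $J$, this gives $\sum_{j\ge1}\delta_j^2\bar h_j^2\le C(\mathcal I+\gamma^2)$. The second bound follows from
$$
\sum_{j\ge1}\delta_j^2R_j^2\le\sum_{i\ge1}\delta_i^2\bar h_i^2\Big(\sum_{d\ge0}3^{-16d}+\sum_{d\ge1}3^{16d-18d}\Big)\le2\sum_{i\ge1}\delta_i^2\bar h_i^2 .
$$

For the third bound, write $\alpha_j(t)=\delta_jT_j^{-2/3}\operatorname{dist}(t,T_j\mathbb Z)^{2/3}$. Since $T_j\mathbb Z\subset T_{j+1}\mathbb Z$, we get $\alpha_{j+1}\le3^{-8}(3^9)^{2/3}\alpha_j=\alpha_j/9$.

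It remains to construct the codewords and the clock. For $j\le J$, we have $T_j\to\infty$ and apply Lemma B.3 with $R=\bar h_j$. For $j>J$, we have $\log N(\varepsilon_j)\le\bar h_j$. In both cases there are at most $e^{T_j\bar h_j}\le2^p$ typical words.

By a volume comparison, a maximal 1-separated set containing $0$ in the ball of radius $\Lambda$ in $\mathbb R^d$ has at least $\Lambda^d$ points. Radius 2 and $d=p$ provide $g_j$. For $j\le J$, the total number of words is $e^{O(p)}$, because $T_j\le p/\gamma$. A sufficiently large fixed $\Lambda$ therefore provides $g_j'$.

Finally, draw the $\nu_l$ independently and uniformly from $\mathbb Z_P$. For $t\ne0$, the variables $\cos(2\pi\nu_lt/P)$ have mean zero. By Hoeffding's inequality, their average exceeds $1/2$ with probability at most $e^{-q/8}<1/P$. Some choice of frequencies makes all these averages at most $1/2$, which gives $|\chi(t)-\chi(t')|^2\ge1$ for $t\neq t'$. ∎

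**Lemma B.5.** *For any choice of signs, if $1\le j\le J_n$ and $|x-x'|>2\varepsilon_j$, then*
$$
|\widetilde{\mathscr E}(x,t)-\widetilde{\mathscr E}(x',t')|\ge3\delta_{j-1}\qquad\text{for all }t,t'.
$$

*Proof.* If $t\ne t'$, the clock contributes a distance of at least $K$. Suppose that $t=t'$. Entry $t_j$ of $\Omega_j(x,t)$ lies within $\varepsilon_j$ of $x$, and likewise for $x'$. Hence $\Omega_j(x,t)\ne\Omega_j(x',t)$. We claim that
$$
|m(x,t)-m(x',t)|\ge\alpha_j(t)/2 .\tag{B.2}
$$

If $g_j$ takes the same value on the two words, at least one word is atypical. Then $j\le J$ and the values of $g_j'$ differ, which proves (B.2).

Otherwise, let $i\le j$ be the first level at which the values of $g_i$ differ. By (B.1), the first components in (3.2) are at distance at least
$$
\alpha_i-4\sum_{l>i}\alpha_l\ge\alpha_i/2\ge\alpha_j/2 .
$$
This proves (B.2) for every $t$.

Since $P/T_j$ is odd, $P/2\equiv T_j/2\pmod{T_j}$. One of $\alpha_j(t)$ and $\alpha_j(t+P/2)$ is therefore at least $4^{-2/3}\delta_j\ge\delta_j/4$. The distance in question is at least $K\delta_j/8=3\delta_{j-1}$. ∎

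**Lemma B.6.** *Let $r(x,t)=\widetilde{\mathscr E}(Fx,t+1)-A\widetilde{\mathscr E}(x,t)$. Let $x\sim\mu$, and let $t$ be independent and uniform on $\mathbb Z_P$. The signs can be chosen so that*
$$
\mathbb E|r(x,t)|^2\le\frac{C(\mathcal I+\gamma^2)+o(1)}{n^2},\qquad \sup|r|=O(n^{-2/3}).
$$

*Proof.* The clock contributes nothing to $r$. Put $d_j(t)=\alpha_j(t+1)-\alpha_j(t)$. If $t_j<T_j-1$, then $\Omega_j(Fx,t+1)=\Omega_j(x,t)$. If $t_j=T_j-1$, then $\alpha_j(t+1)=0$. In both cases, $m(Fx,t+1)-m(x,t)$ is given by (3.2) with $d_j(t)$ in place of $\alpha_j(t)$.

The function $w(s)=\operatorname{dist}(s,\mathbb Z)^{2/3}$ satisfies $|w(s)-w(s')|\le|s-s'|^{2/3}$ and $\int_0^1w'(s)^2ds<3$. The first property, and Cauchy–Schwarz on each interval of length $1/T_j$, give
$$
|d_j(t)|\le\delta_jT_j^{-2/3},\qquad \mathbb E\,d_j(t)^2\le3\delta_j^2T_j^{-2}.
$$
The uniform bound on $r$ follows from (B.1), since $\sum_j\delta_jR_j^{2/3}<\infty$.

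Averaging over independent uniform signs removes the cross terms between levels. Some choice of signs therefore satisfies
$$
\mathbb E\Big|\sum_js_jd_j\,g_j(\Omega_j)\Big|^2\le12\sum_j\delta_j^2T_j^{-2}\le C(\mathcal I+\gamma^2)n^{-2}.
$$
For each fixed $t$, the point $F^{-t_j}x$ has law $\mu$. The components involving $g_j'$ thus contribute at most
$$
3\Lambda^2\sum_{j=1}^J\delta_j^2T_j^{-2}\,\mu\{\omega_j\text{ is atypical}\}=o(n^{-2}).
$$
The shifted copy of $m$ has the same mean-square increment, because $t+P/2$ is also uniform. Multiplication by $2K^2$ finishes the proof. ∎

*Proof of Theorem 4.2.* **Upper bound.** If $\mu$ has an atom, it is carried by a periodic orbit. Encode the orbit as a sufficiently large regular polygon and let $A$ rotate it. Kirszbraun's theorem then gives $\mathcal L_n=0$ for $n\ge2$.

Assume now that $\mu$ is nonatomic. Dilating $\mathcal X$ by a factor $a$ multiplies both $\mathcal L_n$ and $\mathcal I$ by $a^2$. We may therefore assume $d_{\mathcal X}\le1$ and use the construction of Section 3.

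Let $\mathcal G$ consist of all pairs $(\widetilde{\mathscr E}(x,t),x)$ and $(A\widetilde{\mathscr E}(x,t),Fx)$. Put
$$
\beta=2\varepsilon_{J_n}=2\delta_{J_n}^2=O(n^{-6/5}).
$$
We claim that any two pairs $(z,x),(z',x')\in\mathcal G$ satisfy
$$
|x-x'|\le\max\{|z-z'|,\beta\}.
$$
Suppose that $|x-x'|>\beta$, and let $j$ be the least index with $|x-x'|>2\varepsilon_j$. Then $1\le j\le J_n$ and $|x-x'|\le2\delta_{j-1}$. The point $z$ lies within $\sup|r|$ of some $\widetilde{\mathscr E}(x,t)$, and likewise for $z'$. For large $n$, Lemma B.6 gives $2\sup|r|\le n^{-3/5}\le\delta_{j-1}$. Lemma B.5 then gives $|z-z'|\ge2\delta_{j-1}$, proving the claim.

Choose a maximal subfamily of $\mathcal G$ whose first components are at mutual distance at least $\beta$. By the claim, $z\mapsto x$ is 1-Lipschitz on this subfamily. Let $\mathscr D$ be a Kirszbraun extension. For each $(z,x)\in\mathcal G$, some selected pair $(z',x')$ has $|z-z'|<\beta$, and hence $|x-x'|\le\beta$. Thus
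$$
|\mathscr D(z)-x|\le2\beta\qquad\text{for all }(z,x)\in\mathcal G.\tag{B.3}
$$

Apply Rokhlin's lemma with $\theta=n^{-3}$. Put $\phi=k$ on $F^kB$ and $\phi=0$ outside the tower. By injectivity, the top level is mapped into $B$ or outside the tower. Hence $\phi\circ F=\phi+1$ in $\mathbb Z_P$ on the whole tower.

Let $\mathscr E(x)=\widetilde{\mathscr E}(x,\phi(x)+t_*)$. For every $t_*$, (B.3) gives $e_{\rm rec},e_{\rm pred}\le2\beta$. The latent residual equals $r(x,\phi(x)+t_*)$ on the tower, and its norm is at most $2\sup|\widetilde{\mathscr E}|=O(1)$ elsewhere. If $t_*$ is drawn uniformly and independently, then $\phi(x)+t_*$ is uniform and independent of $x$. Some value of $t_*$ therefore gives
$$
e_{\rm lat}^2\le\mathbb E|r(x,t)|^2+O(n^{-3}).
$$
Since $A$ is orthogonal, Lemma B.6 yields $\limsup n^2\mathcal L_n\le C\lambda_{\rm lat}(\mathcal I+\gamma^2)$. Let $\gamma\to0$.

**Lower bound.** Choose models with $\|A\|\le1$ and $\mathcal L\le\mathcal L_n+n^{-3}$, and denote their encoders by $\mathscr E_n$. The upper bound implies $e_{\rm rec}\to0$.

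Fix $\delta>0$ and apply the decoder to each entry of a $(T,\delta/2)$-code for $\mathscr E_n$. Each resulting entry misses the state by more than $\delta$ with probability at most $4e_{\rm rec}^2/\delta^2$. By Lemma B.2,
$$
h(\delta)\le\liminf_{n\to\infty}h_{\mathscr E_n}(\delta/2).
$$
Fatou's lemma and Theorem 4.1 now give
$$
\mathcal I\le4\liminf_{n\to\infty}\int_0^\infty\delta\,h_{\mathscr E_n}(\delta)^2d\delta\le C\liminf_{n\to\infty}n^2e_{\rm lat}^2\le\frac C{\lambda_{\rm lat}}\liminf_{n\to\infty}n^2\mathcal L_n .
$$

**Penalized loss.** Suppose that models with $n^2\mathcal L\to0$ exist along a sequence of dimensions tending to infinity. Then $e_{\rm rec}$, $e_{\rm lat}$ and $(\|A\|-1)_+$ are all $o(1/n)$. We show that $h_{\rm KS}=0$ by predictive quantization.

Fix $\delta>0$ and an integer $M\ge1$. Put $\tau=Mn$ and $\eta=\delta/4$. For large $n$ and $0\le k\le\tau$,
$$
\|A^k\|\le2,\qquad\|z_k-A^kz_0\|_\mu\le2\tau e_{\rm lat}=o(1).
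$$
Use Lemma A.1 with accuracy $\eta$ to quantize $z_0$ to $\widehat z_0$, and then to define recursively
$$
Y_i=z_{(i+1)\tau}-A^\tau\widehat z_i,\qquad\widehat z_{i+1}=A^\tau\widehat z_i+\widehat Y_i .
$$
Then $|z_{i\tau}-\widehat z_i|\le\eta$ for all $i$. For large $n$, it follows that $\|Y_i\|_\mu\le3\eta$ and $H(\widehat Y_i)\le Cn$.

For $0\le k<\tau$, put $\widetilde x_{i\tau+k}=\mathscr D(A^k\widehat z_i)$. This point is within $\delta/2$ of $\mathscr D(A^kz_{i\tau})$. It therefore misses $x_{i\tau+k}$ by more than $\delta$ with probability at most $4(e_{\rm rec}+2\tau e_{\rm lat})^2/\delta^2=o(1)$.

Lemma B.2, applied to an increasing number of blocks, gives $h(\delta)\le Cn/\tau+o(1)=C/M+o(1)$. Let $n\to\infty$ and then $M\to\infty$. Thus $h(\delta)=0$ for every $\delta$, and $h_{\rm KS}=0$ by Lemma B.1. ∎

## Appendix C. Proof of Theorem 4.3

Information that is present in $x_0$ but absent from $x_1$ must leave the latent state in one step. The next lemma bounds the cost of this.

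**Lemma C.1.** *Let $A\in\mathbb R^{n\times n}$ and $\rho=\max\{1,\|A\|\}$. Every square-summable sequence $(\xi_k)_{k\ge0}$ in $\mathbb R^n$ satisfies*
$$
|\xi_0|^2\le\kappa\Big(|A\xi_0|^2+\sum_{k\ge0}|\xi_k-A\xi_{k+1}|^2\Big)
$$
*with $\kappa=3(n+1)\rho^{2n}$. If $\|A\|\le1$, one may take $\kappa=n+1$.*

*Proof.* Both sides are continuous on $\ell^2$. We may therefore assume that $\xi_0\ne0$ and that $\xi_k=0$ for all $k\ge k_0$.

Put $u_k=\xi_k-A\xi_{k+1}$ and $G=\sum_{k<k_0}A^k(A^k)^\top$. Since $\xi_0=\sum_{k<k_0}A^ku_k$, the least-norm formula gives $\sum_k|u_k|^2\ge\xi_0^\top G^{-1}\xi_0$. Define $v$ and $s$ by
$$
v=\xi_0/|\xi_0|,\qquad s^{-1}=v^\top G^{-1}v+|Av|^2 .
$$
It suffices to prove $s\le\kappa$. We use the inequality $G\preceq I+AGA^\top$.

Suppose first that $\|A\|\le1$. Since $s\,v^\top G^{-1}v\le1$, the matrix $G'=G-svv^\top$ is positive semidefinite. Therefore
$$
\operatorname{tr}G\le n+\operatorname{tr}(AG'A^\top)+s|Av|^2\le n+(\operatorname{tr}G-s)+1 .
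$$
This gives $s\le n+1$.

For general $A$,
$$
\det(G+nI)\le\det(AGA^\top+(n+1)I)=\det(GA^\top A+(n+1)I).
$$
Division by $\det G$ gives $\det M_1\le\det M_2$, where
$$
M_1=I+nG^{-1},\qquad M_2=A^\top A+(n+1)G^{-1}.
$$
The eigenvalues of $M_1^{-1}M_2$ are positive and at most $\rho^2(1+1/n)$. The smallest is at most $v^\top M_2v/v^\top M_1v\le(n+1)/s$. Their product is at least one, so
$$
s\le(n+1)\big(\rho^2(1+1/n)\big)^{n-1}\le3(n+1)\rho^{2n}.\qquad∎
$$

*Proof of Theorem 4.3.* **Lower bounds.** The operator $Uf=f\circ F$ is an isometry of $L^2(\mu)$, and its range consists of the functions of $x_1$. Let $(\psi_l)$ be an orthonormal basis of the orthogonal complement of this range. As in the Wold decomposition, the functions $U^k\psi_l$, $k\ge0$, are orthonormal.

Fix a model and an index $l$, and put $\xi_k=\mathbb E[z_0\,(U^k\psi_l)(x_0)]\in\mathbb R^n$. The residual $z_1-Az_0$ has coefficient $-A\xi_0$ against $\psi_l$, and coefficient $\xi_k-A\xi_{k+1}$ against $U^{k+1}\psi_l$. Apply Lemma C.1, sum over $l$, and use Bessel's inequality. This gives
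$$
\|z_0-\mathbb E[z_0\mid x_1]\|_\mu^2\le\kappa\,e_{\rm lat}^2 .
$$
Since $\mathscr D(\mathbb E[z_0\mid x_1])$ is a function of $x_1$ and $\mathscr D$ is 1-Lipschitz,
$$
\sigma\le\|x_0-\mathscr D(\mathbb E[z_0\mid x_1])\|_\mu\le e_{\rm rec}+\sqrt\kappa\,e_{\rm lat}.\tag{C.1}
$$
For $\|A\|\le1$, Cauchy–Schwarz yields
$$
\mathcal L_n\ge\frac{\sigma^2}{\lambda_{\rm rec}^{-1}+(n+1)\lambda_{\rm lat}^{-1}},
$$
which proves the first lower bound.

For the penalized problem, it suffices to consider sequences of models with $\mathcal L=O(n^{-2}\log^2n)$. Since $\sigma>0$, (C.1) then implies $\rho^{-2n}=O(n^{-1}\log^2n)$. Hence
$$
\rho-1\ge\log\rho\ge\big(\tfrac12-o(1)\big)\frac{\log n}n .
$$
The penalty term alone gives the second lower bound.

**Upper bounds.** In (3.1), take $\rho=1$ and $w_k=1-k/\ell$. Then $\mathcal L_n\le\lambda_{\rm lat}V/\ell+\lambda_{\rm pred}V/\ell^2$, which proves the first upper bound.

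For the second, take
$$
b=\lceil\ell/\log n\rceil,\qquad\rho=n^{1/(2(\ell-b))},\qquad w_k=\rho^{-k}\min\{1,(\ell-k)/b\}.
$$
The difference $w_k-\rho w_{k+1}$ vanishes for $k<\ell-b$ and equals $\rho^{-k}/b$ otherwise. For large $n$, this gives $e_{\rm pred}=0$ and $e_{\rm lat}^2\le V/(nb)=O(n^{-2}\log n)$. Finally, $(\rho-1)^2\sim D^2\log^2n/(4n^2)$. ∎

## Appendix D. Proof of Proposition 4.4

Let $e_{\rm obs}^2=\mathbb E|\mathscr E_{\rm obs}(y)-z_0|^2$ and $\rho=\max\{1,\|A\|\}$. For fixed $k$, the vector $\mathscr D(A^k\mathscr E_{\rm obs}(y))$ is a function of $y$. Its root-mean-square distance from $x_k$ is at most $\rho^k(e_{\rm obs}+ke_{\rm lat})+e_{\rm rec}$. Since $\mathcal L\to0$, it follows that
$$
\liminf e_{\rm obs}^2\ge\mathbb E|x_k-\mathbb E[x_k\mid y]|^2=V-\mathbb E|\mathbb E[x_k\mid y]-\bar x|^2 .
$$
For each $y$, the Gaussian likelihood $f_y(x)$ is bounded and positive. Mixing therefore gives
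$$
\mathbb E[x_k\mid y]=\frac{\int F^k(x)f_y(x)\,d\mu(x)}{\int f_y\,d\mu}\longrightarrow\bar x\qquad(k\to\infty).
$$
Dominated convergence completes the proof. ∎
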